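# A Short Proof of the 1/ℓ Threshold for Simultaneously Efficient Allocation

Claude

*Autonomous unpublished manuscript*

## Abstract

When indivisible goods are valued along $\ell$ dimensions, an allocation that is optimal in one dimension may be poor in another. For nonnegative additive valuations, Kawase, Roy, and Sanpui proved that a $1/\ell$ fraction of the optimal welfare can be guaranteed in all dimensions at once, and that no larger fraction can. Their guarantee holds up to one good for utilitarian welfare and, separately, up to $\ell$ goods for egalitarian welfare. The first case is proved by round-robin and the second by iterative rounding.

We give a short proof of the whole theorem, including polynomial-time computation for rational valuations. Treating each agent–dimension pair as a separate recipient removes the need for iterative rounding. Both guarantees then follow from a classical one-dimensional rounding lemma, which we prove in a few lines by taking a nonzero term of a determinant. The proof also reduces the egalitarian loss from $\ell$ goods to one good, which is optimal for $\ell\ge2$.

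## 1 Introduction

An allocation of indivisible goods often has to serve several criteria at once. Kawase, Roy, and Sanpui [6] model this as *multidimensional efficient allocation* (MDEA), where every agent has a nonnegative additive valuation in each of $\ell$ dimensions. Each dimension $k$ has its own optimal utilitarian social welfare (USW), written $\mathrm{Umax}_k$, and its own optimal egalitarian social welfare (ESW), written $\mathrm{Emax}_k$. The question is what fraction of these optima one allocation can secure in every dimension.

Without an additive allowance, the answer can be zero.

**Example 1** (the smallest case of [6, Example 2]). Take two agents, two dimensions, and two items. The first item is worth 1 to agent 1 in dimension 1 and to agent 2 in dimension 2. The second is worth 1 to agent 2 in dimension 1 and to agent 1 in dimension 2. All other values are 0. Then $\mathrm{Emax}_1=\mathrm{Emax}_2=1$. However, any allocation gives positive value to only two of the four agent–dimension pairs, so its ESW is 0 in some dimension.

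One therefore asks for an $\alpha$ fraction of each optimum *up to $c$ goods*. The resulting notions are called $\alpha$-sUmax $c$ and $\alpha$-sEmax $c$, and are defined in Section 2. The main theorem of [6] determines the best $\alpha$.

**Threshold theorem** ([6, Theorems 12, 13, 15, and 16]). *Every MDEA instance with $\ell$ dimensions has a $(1/\ell)$-sUmax 1 allocation and a $(1/\ell)$-sEmax $\ell$ allocation, and each can be computed in polynomial time. For every $\ell\ge1$, $\alpha>1/\ell$, and integer $c\ge1$, some binary instance with $\ell$ dimensions has no $\alpha$-sUmax 1 allocation, and some binary instance with $\ell$ agents and $\ell$ dimensions has no $\alpha$-sEmax $c$ allocation.*

The difficult part is the egalitarian guarantee. The proof in [6] finds an optimal fractional allocation for each dimension, averages the $\ell$ solutions, and rounds the average. Each agent's fractional bundle then carries $\ell$ constraints. Handling these together is what calls for iterative rounding and costs $\ell$ goods.

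Our observation is that the solutions should be kept apart. The guarantee to agent $i$ in dimension $k$ uses only her share of the $k$th solution. We give that share to a virtual agent $(i,k)$, who has just one constraint, and we merge the bundles only after rounding.

### 1.1 Our Results

We prove the threshold theorem in full, using only standard facts about linear programming, determinants, and bipartite matching. Valuations are nonnegative and additive throughout, and running times refer to rational input encoded in binary.

For *existence and computation*, one rounding lemma (Lemma 3) gives both a $(1/\ell)$-sUmax 1 allocation (Theorem 4) and a $(1/\ell)$-sEmax 1 allocation (Theorem 5). The latter strengthens [6, Theorem 15], whose loss is $\ell$ goods. The rounding consists of one basic solution and one matching.

For *tightness*, a single binary instance excludes any given $\alpha>1/\ell$ and $c$ for both welfare notions (Theorem 6). When $\ell\ge2$, the remaining good cannot be dropped for any $\alpha>0$ (Observation 7).

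Appendix A compares the two proofs, and Appendix B contains our complete proof. We do not revisit the results of [6] on exact efficiency, aggregate objectives, or Pareto optimality.

### 1.2 Related Work

The only earlier proof of the threshold theorem that we know is the one in [6]. Its egalitarian part runs the algorithm of Gölz and Yaghoubizade [4, Lemma 4.1 and Theorem 4.2] with modified targets. That algorithm repeatedly finds a vertex of a polytope, fixes integral variables, and discards constraints. Its analysis needs a counting lemma for progress, a feasibility invariant, and a bound on the loss when a constraint is discarded. Our proof needs none of these. Their algorithm solves a harder problem than the one needed here: for an arbitrary fractional allocation, preserving all $\ell$ values of every agent up to one good can be impossible already for $\ell=3$ [4, Theorem 4.4].

Several of our ingredients come from [6]: the fractional optima scaled by $1/\ell$, the use of dimensions as virtual agents for USW, and the cyclic instance used there for the ESW lower bound. Agent–dimension pairs also appear there, as the turns of a round-robin procedure with the weaker ratio $1/(n\ell)$ for $n$ agents [6, Theorem 14].

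The statement of Lemma 3 is known. Rounding with a loss of one item goes back to Lenstra, Shmoys, and Tardos [7] for scheduling and to Bezáková and Dani [2] for goods. These proofs show that a support graph is a pseudoforest and then treat its trees and cycles. Aziz, Moulin, and Sandomirskiy [1] round along a forest. Jacobovich and Segal-Halevi [5] simplify these procedures to cycle elimination followed by leaf removal. The last two papers also handle chores and Pareto optimality, which we do not.

Our proof of the lemma replaces the graph analysis by the classical fact that linearly independent columns can be matched to distinct rows through nonzero entries (see Edmonds [3]). This matching encodes the same pseudoforest structure, but the allocation can be read directly from it.

## 2 Preliminaries

An MDEA instance has agents $N=\{1,\dots,n\}$, a nonempty finite set $M$ of items, and dimensions $L=\{1,\dots,\ell\}$. Item $g$ is worth $v_{ik}(g)\ge0$ to agent $i$ in dimension $k$. The instance is *binary* if all these values lie in $\{0,1\}$. Put $u_k(g)=\max_{i\in N}v_{ik}(g)$. Every function on items is extended additively to sets of items.

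An *allocation* $\mathbf A=(A_1,\dots,A_n)$ is a partition of $M$, with empty parts allowed. Define

$$
\mathrm{USW}_k(\mathbf A)=\sum_{i\in N}v_{ik}(A_i),\qquad
\mathrm{Umax}_k=\max_{\mathbf A}\mathrm{USW}_k(\mathbf A)=u_k(M),\qquad
\mathrm{Emax}_k=\max_{\mathbf A}\min_{i\in N}v_{ik}(A_i).
$$

Let $D_k(\mathbf A)$ be the set of items $g$ whose owner $i$ has $v_{ik}(g)<u_k(g)$. Following [6], for an integer $c\ge0$ we call $\mathbf A$

- **$\alpha$-sUmax $c$** if for every $k\in L$ there is $B\subseteq D_k(\mathbf A)$ with $|B|\le c$ and $\mathrm{USW}_k(\mathbf A)+u_k(B)\ge\alpha\,\mathrm{Umax}_k$;
- **$\alpha$-sEmax $c$** if for every $i\in N$ and $k\in L$ there is $B\subseteq M\setminus A_i$ with $|B|\le c$ and $v_{ik}(A_i)+u_k(B)\ge\alpha\,\mathrm{Emax}_k$.

Both conditions become weaker as $c$ grows. A *fractional allocation* among a finite set $P$ is a matrix $y\in\mathbb R_{\ge0}^{P\times M}$ with $\sum_{p\in P}y_{pg}=1$ for every $g\in M$.

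We use the following textbook fact [8].

**Fact 2.** *If the system $Cz=b$, $z\ge0$ is feasible, it has a basic solution, that is, a solution whose positive coordinates index linearly independent columns of $C$. For rational data, a basic solution can be computed in polynomial time, as can an optimal solution of any feasible and bounded linear program.*

For the first assertion, take a solution of minimal support. A linear dependence among its columns would give a direction in which to move until one more coordinate vanishes.

## 3 Rounding Fractional Allocations

In this section, each recipient has a single valuation.

**Lemma 3.** *Let $y$ be a fractional allocation among a finite set $P$, where each $p\in P$ has a nonnegative additive valuation $w_p$. There are a partition $(S_p)_{p\in P}$ of $M$ and sets $B_p\subseteq M$ with $|B_p|\le1$ such that*

$$
w_p(S_p\cup B_p)\ \ge\ \sum_{g\in M}w_p(g)\,y_{pg}\qquad\text{for every }p\in P.
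$$

*For rational data, these sets can be computed in polynomial time.*

The idea is to write one equation per item and one per recipient. In a basic solution, a nonzero term of a determinant matches each positive variable $(p,g)$ to a distinct equation, which must be that of $g$ or that of $p$. In the first case $p$ receives $g$. The second case occurs at most once for each $p$.

## 4 Simultaneously Approximating Efficiency

We apply Lemma 3 with two choices of recipients and then show that the guarantees are tight.

### 4.1 Approximate sUmax

For USW, the recipients are the dimensions, and each starts with a $1/\ell$ share of every item.

**Theorem 4.** *Every MDEA instance has a $(1/\ell)$-sUmax 1 allocation. For rational valuations, one can be computed in polynomial time.*

After rounding, each dimension passes each of its items to an agent who values it most in that dimension.

### 4.2 Approximate sEmax

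For ESW, the recipients are the pairs $(i,k)$. Pair $(i,k)$ starts with $1/\ell$ of what agent $i$ receives in an optimal fractional allocation for dimension $k$.

**Theorem 5.** *Every MDEA instance has an allocation $\mathbf A$ such that, for every $i\in N$ and $k\in L$, some $B\subseteq M\setminus A_i$ with $|B|\le1$ satisfies*

$$
v_{ik}(A_i)+v_{ik}(B)\ \ge\ \mathrm{Emax}_k/\ell .
$$

*In particular, $\mathbf A$ is $(1/\ell)$-sEmax 1, and hence $(1/\ell)$-sEmax $\ell$. For rational valuations, it can be computed in polynomial time.*

After rounding, each agent collects the bundles of her $\ell$ pairs. Since values are nonnegative, the bundle collected for one dimension cannot harm another.

### 4.3 Tightness

Neither guarantee holds with a larger ratio, whatever constant number of goods is allowed.

**Theorem 6.** *For all integers $\ell\ge1$ and $c\ge0$ and every $\alpha>1/\ell$, some binary MDEA instance with $\ell$ agents and $\ell$ dimensions has neither an $\alpha$-sUmax $c$ allocation nor an $\alpha$-sEmax $c$ allocation.*

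We use the cyclic instance of [6, Theorem 16]. In it, every item contributes to exactly one dimension, whoever receives it. Averaging over the dimensions then bounds both welfare notions. The smallest instances of this kind extend [6, Examples 1 and 2] to every $\ell\ge2$.

**Observation 7.** *For every $\ell\ge2$ and $\alpha>0$, some binary instance with $\ell$ dimensions has no $\alpha$-sUmax 0 allocation, and some has no $\alpha$-sEmax 0 allocation.*

Thus, for $\ell\ge2$, both parameters $\alpha=1/\ell$ and $c=1$ are best possible for each welfare notion.

## 5 Conclusion

The $1/\ell$ threshold does not require rounding against several valuations per agent. Once each requirement has its own virtual agent, one-dimensional rounding proves both guarantees with a loss of one good. The same proofs allow unequal priorities. Given nonnegative rational weights $\lambda_k$ with sum 1, replacing the factor $1/\ell$ by $\lambda_k$ secures a $\lambda_k$ fraction of the optimum in dimension $k$, up to one good.

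## A Summary of Results

| Part | Proof in [6] | Proof here |
|---|---|---|
| ESW, fractional step | One linear program per dimension | The same |
| ESW, rounding | Iterative rounding from [4], with a new vertex in each iteration | One basic solution and one matching (Lemma 3) |
| ESW, additive loss | $\ell$ goods | One good |
| USW | A separate round-robin analysis | Lemma 3 again |
| Tightness of $1/\ell$ | Two constructions | One construction |

For USW alone, round-robin remains the faster algorithm. The saving in that case is that no separate analysis is needed.

## B Complete Proofs

**Proof of Lemma 3.** Put $t_p=\sum_{g}w_p(g)y_{pg}$ and consider the system

$$
\sum_{p\in P}z_{pg}=1\quad(g\in M),\qquad
\sum_{g\in M}w_p(g)\,z_{pg}=t_p\quad(p\in P),\qquad z\ge0 .
$$

Its rows are indexed by the disjoint union $M\sqcup P$, and column $(p,g)$ is zero outside rows $p$ and $g$. Since $y$ is a solution, Fact 2 gives a basic solution $z$. Let $E=\{(p,g):z_{pg}>0\}$.

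The columns indexed by $E$ are linearly independent, so they contain a nonsingular $|E|\times|E|$ submatrix. Some term in the permutation expansion of its determinant is nonzero. This term selects a nonzero entry in each column, all in different rows. It therefore defines an injection

$$
\varphi:E\to M\sqcup P\qquad\text{with}\qquad\varphi(p,g)\in\{p,g\}.
$$

Set

$$
S_p=\{g:(p,g)\in E,\ \varphi(p,g)=g\},\qquad
B_p=\{g:(p,g)\in E,\ \varphi(p,g)=p\}.
$$

Because $\varphi$ is injective, the sets $S_p$ are pairwise disjoint and $|B_p|\le1$. The set $S_p\cup B_p$ contains every $g$ with $z_{pg}>0$. Since $z_{pg}\le1$ and $w_p\ge0$,

$$
t_p=\sum_{g}w_p(g)\,z_{pg}\le w_p(S_p\cup B_p).
$$

Add each unassigned item to an arbitrary $S_p$. This gives a partition and preserves the inequalities.

For the running time, Fact 2 finds $z$. The argument works for any injection $\varphi$ with $\varphi(p,g)\in\{p,g\}$. We have shown that one exists, so a maximum bipartite matching between $E$ and $M\sqcup P$ finds one. ∎

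**Proof of Theorem 4.** Apply Lemma 3 with $P=L$, $w_k=u_k$, and $y_{kg}=1/\ell$. Form $\mathbf A$ by giving each $g\in S_k$ to an agent $i$ with $v_{ik}(g)=u_k(g)$. These steps take polynomial time.

Fix $k$ and write $D=D_k(\mathbf A)$. By construction $S_k\subseteq M\setminus D$. Every $g\notin D$ contributes $u_k(g)$ to $\mathrm{USW}_k(\mathbf A)$. Hence

$$
\frac{\mathrm{Umax}_k}{\ell}\le u_k(S_k\cup B_k)\le u_k(M\setminus D)+u_k(B_k\cap D)\le \mathrm{USW}_k(\mathbf A)+u_k(B_k\cap D).
$$

So $B=B_k\cap D$ meets the definition of $(1/\ell)$-sUmax 1. ∎

**Proof of Theorem 5.** For each $k$, let $x^k$ be a fractional allocation among $N$ that solves the linear program

$$
\text{maximize }\gamma\quad\text{subject to}\quad
\sum_{g}v_{ik}(g)\,x_{ig}\ge\gamma\ \ (i\in N),\qquad
\sum_{i}x_{ig}=1\ \ (g\in M),\qquad x\ge0 .
$$

Integral allocations are feasible, so $\sum_g v_{ik}(g)x^k_{ig}\ge\mathrm{Emax}_k$ for every $i$. Apply Lemma 3 with

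$$
P=N\times L,\qquad w_{(i,k)}=v_{ik},\qquad y_{(i,k),g}=x^k_{ig}/\ell .
$$

Here $y$ is a fractional allocation, since $\sum_k\sum_i x^k_{ig}/\ell=1$ for every $g$. Put $A_i=\bigcup_{k}S_{(i,k)}$. These steps take polynomial time.

Fix $i$ and $k$, and let $B=B_{(i,k)}\setminus A_i$. Then $|B|\le1$ and $S_{(i,k)}\cup B_{(i,k)}\subseteq A_i\cup B$, so

$$
\frac{\mathrm{Emax}_k}{\ell}\le\sum_g v_{ik}(g)\,y_{(i,k),g}\le v_{ik}\big(S_{(i,k)}\cup B_{(i,k)}\big)\le v_{ik}(A_i)+v_{ik}(B).
$$

Since $v_{ik}(B)\le u_k(B)$, the allocation is $(1/\ell)$-sEmax 1. ∎

**Proof of Theorem 6.** Choose a positive integer $r$ with $(\alpha-1/\ell)r>c$. Take $\ell$ agents and items $g_1,\dots,g_{\ell r}$. Let $v_{ik}(g_j)=1$ if $j\equiv i+k-1\pmod\ell$, and let it be 0 otherwise. In each dimension, the sets of items valued by the agents partition $M$ into $\ell$ parts of size $r$. Thus $\mathrm{Umax}_k=\ell r$ and $\mathrm{Emax}_k=r$.

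In any allocation $\mathbf A$, each item is worth 1 to its owner in exactly one dimension, so $\sum_k\mathrm{USW}_k(\mathbf A)=\ell r$. Hence some dimension $k$ has $\mathrm{USW}_k(\mathbf A)\le r$, and in that dimension some agent $i$ has $v_{ik}(A_i)\le r/\ell$. Therefore

$$
\alpha\,\mathrm{Umax}_k-\mathrm{USW}_k(\mathbf A)\ge\ell\Big(\alpha-\frac1\ell\Big)r>c,
\qquad
\alpha\,\mathrm{Emax}_k-v_{ik}(A_i)\ge\Big(\alpha-\frac1\ell\Big)r>c .
$$

Every set $B$ of at most $c$ items has $u_k(B)\le c$, so both conditions fail. ∎

**Proof of Observation 7.** Use the preceding instance with $r=1$, so that $\mathrm{Emax}_k=1$ for all $k$. In any allocation, the $\ell^2$ nonnegative integers $v_{ik}(A_i)$ sum to $\ell<\ell^2$. One of them is 0, so the allocation is not $\alpha$-sEmax 0.

For USW, keep only the item $g_1$. Then $\mathrm{Umax}_k=1$ for all $k$, but every allocation has positive USW in only one dimension. Since $\ell\ge2$, no allocation is $\alpha$-sUmax 0. ∎
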